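# ON THE SINGULARITIES THAT SURVIVE LEVEL ADDITION: A SHARP LOWER BOUND FOR CONTINUOUS COERCIVE KERNELS

Claude

*Autonomous unpublished manuscript*

Abstract. – *Level addition with a multiple of the Euclidean norm turns any proper function on $\mathbb R^n$ into a Lipschitzian one. For $n\ge4$, we prove that almost every level set of the result is a Lipschitz hypersurface outside a null set for the Hausdorff gauge $s^{n-3}\log^2(1/s)$. No continuous coercive kernel improves the exponent 2. For each $\beta>2$ we construct one Lipschitzian function which defeats every such kernel: after almost any rotation of the function, almost every level set of the level sum above its minimum has one-point components forming a set of positive measure for the gauge $s^{n-3}\log^\beta(1/s)$. Both results are cases of an exact integral test.*

Keywords: Level sum, Lipschitzian approximation, singular set, Hausdorff measure.

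Résumé. – *En dimension $n\ge4$, on détermine par un critère intégral la taille possible de la partie singulière de presque tout niveau d'une somme en niveaux avec la norme euclidienne. Aucun noyau continu et coercif ne fait mieux.*

Mots clés : Somme en niveaux, approximation lipschitzienne, ensemble singulier, mesure de Hausdorff.

## 1. INTRODUCTION

Let $\mathbb R^n$, $n\ge2$, carry the Euclidean norm $\|\cdot\|$. The level sum of two functions $f,g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is

$$[f\Delta g](x):=\operatorname*{Inf}_{v\in\mathbb R^n}\ \max\{f(v),g(x-v)\}.$$

It is characterized by the identity

$$\{f\Delta g<t\}=\{f<t\}+\{g<t\}\quad\text{for all }t\in\mathbb R. \tag{1.1}$$

Seeger and Volle [12, Propositions 3.1 and 3.2] showed that this operation regularizes. For every proper $f$ and every $r>0$, the function

$$f^{[r]}:=f\,\Delta\, r\|\cdot\|$$

is Lipschitzian with constant $r$. We ask how much more regularity can be obtained for arbitrary $f$, if $r\|\cdot\|$ may be replaced by a function of our choice.

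By a *kernel* we mean a continuous function $g:\mathbb R^n\to\mathbb R$ which tends to $+\infty$ at infinity, normalized by $\min g=0$. Neither convexity nor symmetry is required. A kernel is *regular* if, on $\{g>0\}$, it has a locally Lipschitzian gradient which never vanishes. Thus $r\|\cdot\|$ is regular. Two examples indicate where an improvement should be sought.

*Example 1.1* (on differentiability): No kernel makes all level sums differentiable. Given $g$, pick $t_1>0$ at which the nondecreasing function $\sigma(t)=\operatorname{Sup}\{p_1:g(p)<t\}$ is differentiable. Put $f(x)=\chi(x_1)$, with $\chi(s)=t_1+\max\{s,2s\}$. For $t>0$, formula (1.1) gives $\{f\Delta g<t\}=\{x_1<\Theta(t)\}$, where $\Theta=\chi^{-1}+\sigma$ is strictly increasing. Hence $[f\Delta g](\Theta(t)e_1)=t$. Since $\Theta$ has two different one-sided derivatives at $t_1$, the level sum is not differentiable at $\Theta(t_1)e_1$.

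*Example 1.2* (on distance spheres): Let $\Psi_A$ be equal to $0$ on a nonempty closed set $A$ and to $+\infty$ elsewhere. Then $\Psi_A^{[1]}$ is the distance function $d_A$. Ferry [8] proved that, for $n\le3$, almost every set $\{d_A=t\}$ is a topological hypersurface or is empty. He also showed that this fails for $n\ge4$.

So the additional regularity is to be found in almost every level set, and it depends on the dimension. To measure it, we attach two sets to a function $h$ and a level $t$:

- $S(h,t)$ is the set of points of $\{h=t\}$ near which $\{h=t\}$ is not the graph of a Lipschitzian function over an open part of a hyperplane;
- $S_0(h,t)$ is the set of points $x$ such that $\{x\}$ is a connected component of $\{h=t\}$.

One has $S_0(h,t)\subset S(h,t)$. At a point of $S_0(h,t)$ the level set is not even a topological hypersurface.

A *weight* is a continuous nonincreasing function $\psi:\,]0,\infty[\,\to\,]0,\infty[$ such that $s\psi(s)$ is nondecreasing and tends to $0$ with $s$. For $k\ge1$, the symbol $\mathcal H^{k,\psi}$ denotes the Hausdorff measure with gauge $s^k\psi(s)$. This gauge is doubling, so Lipschitzian maps preserve null sets. We set

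$$J(\psi):=\int_0^1\frac{ds}{s\sqrt{\psi(s)}}.$$

For $n\ge4$ and any weight $\psi$, we prove the following two results.

**(A)** If $J(\psi)=\infty$, then for every regular kernel $g$ and every proper $f$, the set $S(f\Delta g,t)$ is $\mathcal H^{n-3,\psi}$-null for almost all $t$ (Theorem 2.1).

**(B)** If $J(\psi)<\infty$, there is one closed set $A$ such that, for every kernel $g$ and almost every rotation $R$, the set $S_0(d_{RA}\Delta g,t)$ has positive $\mathcal H^{n-3,\psi}$-measure for almost all $t>0$ (Theorem 3.1).

On this scale, the Euclidean kernel of [12] is therefore optimal among all kernels. For the weights

$$\psi_\beta(s)=(\max\{\log(1/s),\beta\})^\beta,\qquad\beta>0,$$

statement (A) applies when $\beta\le2$ and statement (B) when $\beta>2$.

The closest earlier work concerns distance functions. Besides Ferry's paper, we mention Gariepy and Pepe [10] and Fu [9]. Rataj and Zajíček [11] treat norms with a Lipschitzian derivative on the unit sphere. They extend the theorems of Ferry and Fu to such norms when $n\le3$. In any dimension, they show that the singular part of all but countably many distance spheres is $\mathcal H^{n-1}$-null.

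For power gauges, bounds on the critical part of almost every level belong to the Morse–Sard–Dubovitskii theory; see [2, 3, 5, 7]. In particular, the case $\psi\equiv1$ of Proposition 2.1 below is essentially known. We also borrow Ferry's quadratic inequality between critical values, Whitney's idea [13] of a function which varies along a Cantor set of critical points, and Ferry's use of such a set to produce bad distance spheres. To our knowledge, the integral test on the gauge is new even for Euclidean distance functions, and so is a lower bound valid for all kernels.

## 2. THE REGULARITY PRODUCED BY A REGULAR KERNEL

### 2.1. Fibres of a function with quadratic increments

The analytic content of (A) is the next proposition. We write $|E|$ for Lebesgue measure, $\ell(Q)$ for the side of a cube $Q$, and $\operatorname{Per}(\Omega;Q)$ for the perimeter of $\Omega$ in the interior of $Q$. Three classical facts in $\mathbb R^m$ will be used.

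- *Frostman's lemma* [4, Lemma 3.1.1]. A compact set of positive Hausdorff measure for a doubling gauge $\varphi$ carries a probability measure giving mass at most $C\varphi(s)$ to each ball of radius $s$, for some constant $C$.
- *The coarea formula* [1, Chapter 3]. For locally Lipschitzian $w$, one has $\int_a^b\operatorname{Per}(\{w<\lambda\};Q)\,d\lambda=\int_{Q\cap\{a<w<b\}}\|\nabla w\|$.
- *The relative isoperimetric inequality* [1, Chapter 3]. One has $\min\{|Q\cap\Omega|,|Q\setminus\Omega|\}^{(m-1)/m}\le C_m\operatorname{Per}(\Omega;Q)$.

PROPOSITION 2.1: *Let $K\subset\mathbb R^m$ be compact, and let $\tau:K\to\mathbb R$ satisfy, for some $L>0$,*

$$|\tau(x)-\tau(x')|\le L\|x-x'\|^2\quad\text{for all }x,x'\in K. \tag{2.1}$$

*If $m\ge3$ and $\psi$ is a weight with $J(\psi)=\infty$, then $\mathcal H^{m-2,\psi}(\tau^{-1}(t))=0$ for almost all $t$. If $m=2$, then $\tau^{-1}(t)$ is empty for almost all $t$.*

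*Proof:* We may take $L=1$. Put $\varphi(s)=s^{m-2}\psi(s)$, with $\psi\equiv1$ when $m=2$. We suppose that the conclusion fails and deduce that $J(\psi)<\infty$. The letter $C$ denotes constants independent of the indices, cubes and intervals under consideration.

*Step 1: a measure on $K$.* There are a constant $C_0$ and a set $E$ of outer measure $\epsilon>0$ such that, for each $t\in E$, the fibre $\tau^{-1}(t)$ carries a probability measure $\mu_t$ giving mass at most $C_0\varphi(s)$ to balls of radius $s$. This follows from Frostman's lemma if $m\ge3$. If $m=2$, take Dirac masses.

Choose a point of $E$ in each dyadic interval of length $2^{-N}$ meeting $E$. There are at least $\epsilon2^N$ such points. Average the corresponding measures $\mu_t$, and let $\mu$ be a weak cluster point of these averages as $N\to\infty$. It is a probability measure on $K$.

If $B$ is an open ball of radius $s$ and $I$ is an open interval, the $N$-th average gives mass at most $C_0\varphi(s)(|I|+2^{1-N})/\epsilon$ to the relatively open set $B\cap\tau^{-1}(I)$. Passing to the limit and covering cubes by balls, we get

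$$\mu(Q\cap\tau^{-1}(I))\le C\,\varphi(\ell(Q))\,|I| \tag{2.2}$$

for all cubes $Q$ and intervals $I$.

*Step 2: neighbourhoods of the fibres.* Let $d$ be the distance to $K$, and define

$$\tilde\tau(z)=\min_{x\in K}\{\tau(x)+8\|z-x\|^2\}.$$

This function is locally Lipschitzian and equals $\tau$ on $K$. If $x$ attains the minimum and $x_0\in K$ is nearest to $z$, then

$$8\|z-x\|^2\le8d(z)^2+\|x-x_0\|^2\le8d(z)^2+4\|z-x\|^2.$$

Thus $\|z-x\|\le\sqrt2\,d(z)$. Wherever $\tilde\tau$ is differentiable its gradient is $16(z-x)$, so $\|\nabla\tilde\tau\|\le24d$ almost everywhere.

For $k\ge0$ put $s_k=2^{-k}$, and let $\mathcal I_k$ consist of the intervals $[is_k^2,(i+1)s_k^2[$, $i\in\mathbb Z$. For $I\in\mathcal I_k$ set

$$w_I(z)=\max\Big\{\frac{d(z)}{s_k},\ \frac{\operatorname{dist}(\tilde\tau(z),I)}{s_k^2}\Big\}.$$

These functions have the following properties:

$$\{w_I<1\}\subset\{w_{I'}<1/2\}\quad\text{if }I\subset I'\in\mathcal I_{k-1}, \tag{2.3}$$

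$$B(x,s_k/8)\subset\{w_I<1/2\}\quad\text{if }x\in\tau^{-1}(I), \tag{2.4}$$

$$\|\nabla w_I\|\le24\,d/s_k^2\quad\text{a.e. on }\{w_I>1/2\}. \tag{2.5}$$

The first holds because $w_I\ge2w_{I'}$. The other two follow from the bound on $\nabla\tilde\tau$. For (2.5), note also that $1/s_k\le2d/s_k^2$ wherever $w_I=d/s_k>1/2$.

*Step 3: a stopping-time decomposition.* Fix a half-open cube $Q_0\supset K$ with $|Q_0|\ge2|\{d<1\}|$. We construct *cells* of generation $k$. These are pairs $c=(I,Q)$, with $I\in\mathcal I_k$ and $Q$ a half-open dyadic subcube of $Q_0$, such that:

(i) for fixed $I$, the cubes $Q$ are disjoint, each meets $\tau^{-1}(I)$, and together they cover $\tau^{-1}(I)$;

(ii) $|Q\cap\{w_I<1/2\}|\le|Q|/2$.

Generation $0$ consists of the finitely many pairs $(I,Q_0)$ with $I\in\mathcal I_0$ meeting $\tau(K)$.

Let $(I',Q')$ be a cell of generation $k-1$, and let $I\in\mathcal I_k$ be contained in $I'$. By (2.5) and the coarea formula, there is $\lambda\in\,]1/2,1[$ for which the open set $\Omega=\{w_I<\lambda\}$ satisfies

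$$\operatorname{Per}(\Omega;Q')\le\frac{48}{s_k^2}\int_{Q'\cap\{w_I<1\}}d(z)\,dz.$$

Take the maximal dyadic cubes $Q\subset Q'$ with $|Q\cap\Omega|>2^{-m-1}|Q|$, and keep those meeting $\tau^{-1}(I)$. The resulting pairs $(I,Q)$ are declared children of $(I',Q')$.

Since $\Omega$ is a neighbourhood of $\tau^{-1}(I)$, property (i) persists. Moreover, $|Q\cap\Omega|\le|Q|/2$. This follows from maximality if $Q\ne Q'$, and from (2.3) and (ii) for the parent if $Q=Q'$. So (ii) persists too.

The proportion of $Q$ occupied by $\Omega$ lies between $2^{-m-1}$ and $1/2$. The isoperimetric inequality therefore gives $\ell(Q)^{m-1}\le C\operatorname{Per}(\Omega;Q)$. Attach to each cell $c=(I,Q)$ of generation $k$ the number

$$a(c)=s_k\,\ell(Q)^{m-1}.$$

Summing over the children of $(I',Q')$ having a given interval $I$, we obtain

$$\sum a(c)\le C\int_{Q'\cap\{w_I<1\}}\frac{d(z)}{s_k}\,dz. \tag{2.6}$$

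By (i), (ii) and (2.4), every cell of generation $k$ also satisfies

$$\ell(Q)\ge\kappa s_k,\qquad\kappa=1/(8\sqrt m). \tag{2.7}$$

Now fix a cell $c=(I,Q)$ of generation $k$, and let $j>k$. A point $z$ satisfies $w_{I''}(z)<1$ for at most three intervals $I''\in\mathcal I_j$, and only if $d(z)<s_j$. By (i) and (2.6), the sum of $a$ over the descendants of $c$ in generation $j$ is at most

$$C\int_{Q\cap\{d<s_j\}}\frac{d(z)}{s_j}\,dz.$$

The sum of $d(z)/s_j$ over all $j$ with $s_j>d(z)$ is at most $2$. Also $a(c)\le C|Q|$, by (2.7). Consequently,

$$a(c)+\sum_{c'\text{ descendant of }c}a(c')\le C|Q|. \tag{2.8}$$

*Step 4: summation over the generations.* For $c=(I,Q)$, write $K(c)=Q\cap\tau^{-1}(I)$ and $\mu(c)=\mu(K(c))$. The sets $K(c)$ of each generation form a countable partition of $K$, which is refined by the next one. Outside a $\mu$-null set we can thus define

$$b_k(x)=\frac{a(c)}{\mu(c)},\qquad B_k(x)=\sum_{j\ge k}b_j(x),$$

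where $c$ is the cell of generation $k$ with $x\in K(c)$. Inequality (2.8) gives $\int_{K(c)}B_k\,d\mu\le C|Q|$. In particular, $B_0$ is $\mu$-integrable.

We have $\sqrt{B_k}-\sqrt{B_{k+1}}\ge b_k/(2\sqrt{B_k})$. On a cell of generation $k$ and positive mass, Jensen's inequality for $y\mapsto y^{-1/2}$ yields

$$\int_{K(c)}\big(\sqrt{B_k}-\sqrt{B_{k+1}}\big)\,d\mu\ \ge\ \frac{a(c)}{C}\Big(\frac{\mu(c)}{|Q|}\Big)^{1/2}=\frac{\mu(c)}{C}\Big(\frac{s_k^2\,\ell(Q)^{m-2}}{\mu(c)}\Big)^{1/2}.$$

By (2.2) and (2.7), one has $\mu(c)\le Cs_k^2\,\ell(Q)^{m-2}\psi(\kappa s_k)$. The right-hand side above is therefore at least $C^{-1}\mu(c)\,\psi(\kappa s_k)^{-1/2}$. Summing over the cells and then over $k$, we get

$$\sum_{k\ge0}\psi(\kappa2^{-k})^{-1/2}\le C\int\sqrt{B_0}\,d\mu<\infty.$$

Since $\psi$ is monotone, this means that $J(\psi)<\infty$. ■

### 2.2. Singular points of a level sum

Different levels of $f\Delta g$ come from different sets $\{f<t\}$, and nothing is known about these sets except that they increase with $t$. This turns out to be enough for Ferry's quadratic inequality to hold.

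THEOREM 2.1: *Let $g$ be a regular kernel and let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper. If $n\ge4$ and $\psi$ is a weight with $J(\psi)=\infty$, then*

$$\mathcal H^{n-3,\psi}\big(S(f\Delta g,t)\big)=0\quad\text{for almost all }t.$$

*If $n\in\{2,3\}$, then $S(f\Delta g,t)$ is empty for almost all $t$.*

*Proof:* Put $h=f\Delta g$ and $t_0=\max\{0,\operatorname{Inf}f\}$. The levels below $t_0$ are empty. For $t>t_0$, let $F_t$ be the closure of $\{f<t\}$, and set

$$h_t(x)=\min_{a\in F_t}g(x-a).$$

By (1.1) and the continuity of $g$, one has $\{h<t\}=\{h_t<t\}$.

Let $T$ be the set of $t>t_0$ such that $\bigcap_{s>t}F_s=F_t$. Any other $t>t_0$ is the infimum of $f$ on some ball with rational centre and radius, so only countably many levels are excluded. We claim that

$$\{h=t\}=\{h_t=t\}\quad\text{for all }t\in T. \tag{2.9}$$

If $h_t(x)=t$, then $h(x)\ge t$, while $h_s(x)\le t<s$ for all $s>t$. Hence $h(x)=t$. Conversely, if $h(x)=t$, then $h_t(x)\ge t$, and for each $s>t$ there is $a_s\in F_s$ with $g(x-a_s)<s$. By coercivity, these points have a cluster point $a$ as $s\downarrow t$. It lies in $F_t$ and satisfies $g(x-a)\le t$. This proves (2.9).

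For $x$ with $t=h(x)\in T$, consider the nonempty compact set

$$P(x)=\{a\in F_t:g(x-a)=t\}.$$

Call $x$ *critical* if $0\in\operatorname{conv}\{\nabla g(x-a):a\in P(x)\}$.

Suppose $x$ is not critical. Then there are a unit vector $e$ and $\eta>0$ such that $\langle\nabla g(y-a),e\rangle>\eta$ for all $y$ near $x$ and all $a$ near $P(x)$. For $y$ close enough to $x$, the minimum defining $h_t(y)$ is attained only at such points $a$. So, near $x$, the function $h_t$ is Lipschitzian and increases at rate at least $\eta$ in the direction $e$. Its level set is then a Lipschitz graph over $e^\perp$. In view of (2.9), all points of $S(h,t)$, $t\in T$, are critical.

It suffices to study the critical points with $\alpha\le h\le\alpha'$, for fixed $0<\alpha<\alpha'$. By compactness there are $\rho,L,\nu>0$ such that

$$g(p+w)\le g(p)+\langle\nabla g(p),w\rangle+L\|w\|^2,\qquad\|\nabla g(p)\|\ge\nu,$$

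whenever $\alpha\le g(p)\le\alpha'$ and $\|w\|\le\rho$. For each of our critical points $x$, choose by Carathéodory's theorem a convex combination

$$\sum_{i=0}^n\lambda_i\xi_i=0,\qquad\xi_i=\nabla g(x-a_i),\quad a_i\in P(x),\quad\lambda_0\ge\frac1{n+1},$$

and put $e(x)=\xi_0/\|\xi_0\|$.

Let $x'=x+w$ be another such point, with $\|w\|\le\rho$ and $t'=h(x')\ge t=h(x)$. Since $a_i\in F_t\subset F_{t'}$, we have

$$t\le t'\le g(x'-a_i)\le t+\langle\xi_i,w\rangle+L\|w\|^2\quad\text{for each }i.$$

Averaging with the coefficients $\lambda_i$ gives

$$0\le t'-t\le L\|w\|^2. \tag{2.10}$$

The same inequalities show that $\langle\xi_i,w\rangle\ge-L\|w\|^2$ for all $i$. Since $\lambda_0\xi_0=-\sum_{i\ge1}\lambda_i\xi_i$, it follows that

$$|\langle e(x),w\rangle|\le(n+1)L\nu^{-1}\|w\|^2. \tag{2.11}$$

Split the critical points under study into countably many sets $Z$, each of diameter at most $\min\{\rho,\nu/(4(n+1)L)\}$, and on each of which $e(x)$ stays within $1/4$ of a fixed unit vector $e$. For $x,x'\in Z$, apply (2.11) at the point with the lower level. This gives $|\langle e,x'-x\rangle|\le\|x'-x\|/2$.

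The orthogonal projection $\pi$ onto $e^\perp$ is therefore injective on $Z$, with a Lipschitzian inverse. By (2.10), the function $\tau=h\circ(\pi|_Z)^{-1}$ satisfies an inequality of the form (2.1), and so does its continuous extension to the compact closure of $\pi(Z)$. Apply Proposition 2.1 with $m=n-1$; when $n=2$, regard the line $e^\perp$ as part of a plane. Lifting the fibres back to $Z$ and taking the countable union completes the proof. ■

## 3. A LOWER BOUND FOR ARBITRARY KERNELS

A point $y$ lies outside $A+G$ exactly when $y-G$ fits in the complement of $A$. We shall build this complement from chambers with a flat floor and an uneven ceiling, in which a translate of $-G$ can fit without being able to move.

### 3.1. Construction of the ceiling

PROPOSITION 3.1: *Let $m\ge3$ and let $\psi$ be a weight with $J(\psi)<\infty$. There are a compact set $K\subset\mathbb R^m$ and a continuous function $\tau:K\to[0,1]$ such that, with*

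$$u(z):=\max_{x\in K}\{\tau(x)-\|z-x\|^2\}, \tag{3.1}$$

*the following statements hold:*

(a) *$\mathcal H^{m-2,\psi}(\tau^{-1}(t))>0$ for every $t\in[0,1]$;*

(b) *$u=\tau$ on $K$;*

(c) *every $x\in K$ is interior to arbitrarily small closed cubes $W$ such that $u<u(x)$ on $\partial W$.*

*Proof:* Put $\theta_k=4^{-k}\psi(1)/\psi(2^{-k})$. The definition of a weight gives $1/8\le\theta_k/\theta_{k-1}\le1/4$. Let $\delta_k$ be the smallest integer power of $2^{-m}$ which is at least $\theta_k$. Since $m\ge3$,

$$\delta_0=1,\qquad\theta_k\le\delta_k<2^m\theta_k,\qquad\delta_k/\delta_{k-1}\in\{1,2^{-m}\}.$$

The sequence $\gamma_k=3\sqrt{\delta_{k-1}}$, $k\ge1$, is nonincreasing. The assumption $J(\psi)<\infty$ gives $\sum2^k\gamma_k<\infty$. We may therefore define

$$\ell_k=2^{-k}\Big(1+\sum_{j>k}2^{j-1}\gamma_j\Big).$$

These numbers tend to $0$ and satisfy $\ell_k\ge2^{-k}$ and $\ell_{k-1}=2\ell_k+\gamma_k$.

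Start from a closed cube of side $\ell_0$. At stage $k$, replace each cube by its $2^m$ corner cubes of side $\ell_k$, numbered $0,\dots,2^m-1$. These are separated by gaps $\gamma_k$. The points $x$ of the limit set $K$ correspond to the sequences of digits $(\varepsilon_k)_{k\ge1}$. Set

$$\tau(x)=\sum_{k\in M}\varepsilon_k\delta_k,\qquad M=\{k\ge1:\delta_k<\delta_{k-1}\}.$$

Thus the digits indexed by $M$ form an expansion of $\tau(x)$ in base $2^m$. If $x$ and $x'$ share their first $j-1$ digits, then

$$|\tau(x)-\tau(x')|\le\delta_{j-1}=\gamma_j^2/9. \tag{3.2}$$

If they differ in the $j$-th digit, then $\|x-x'\|\ge\gamma_j$. Hence $|\tau(x)-\tau(x')|\le\|x-x'\|^2$ on $K$, which proves continuity and (b).

To prove (c), let $Q$ be the cube of stage $k\ge1$ containing $x$, and let $W$ be the concentric cube of side $\ell_k+\gamma_k$. Take $z\in\partial W$ and $x'\in K$. If $x'\in Q$, then $\|z-x'\|\ge\gamma_k/2$. Otherwise, $x$ and $x'$ first differ at some index $j\le k$, and $\|z-x'\|\ge\gamma_j-\gamma_k/2\ge\gamma_j/2$. In both cases (3.2) yields $\tau(x')-\|z-x'\|^2<\tau(x)$. Since the maximum in (3.1) is attained, we get $u(z)<u(x)$.

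To prove (a), fix the digits indexed by $M$ so that they expand $t$, and choose the other digits independently and uniformly. This defines a probability measure on $\tau^{-1}(t)$. With $\varphi(s)=s^{m-2}\psi(s)$, each cube of stage $k$ has mass at most

$$2^{-mk}/\delta_k\le2^{-mk}/\theta_k=\varphi(2^{-k})/\psi(1).$$

A set of diameter $s\in[2^{-k},2^{1-k}[$ meets at most $3^m$ such cubes, so its mass is at most $3^m\varphi(s)/\psi(1)$. Summing over any cover of the fibre by small sets gives (a). ■

### 3.2. One set of chambers for all shapes

Let $n\ge4$ and $J(\psi)<\infty$. Take $K,\tau,u$ from Proposition 3.1 with $m=n-1$. For integers $i\ge0$ and $j\ge1$, define the chamber

$$U_{ij}=\{(z,\lambda)\in\mathbb R^{n-1}\times\mathbb R:\ 0<\lambda<i+u(z/j)\}.$$

It is open and bounded, because $u$ is continuous and tends to $-\infty$ at infinity. Translate the chambers so that their mutual distances exceed $1$. Let $U$ be their union, and set

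$$A:=\mathbb R^n\setminus U. \tag{3.3}$$

This nonempty closed set depends only on $n$ and $\psi$.

We say that a bounded set $D$ is *rounded in the direction* of a unit vector $e$ if there are $q\in\operatorname{cl}D$ and $\rho>0$ such that

$$\langle p-q,e\rangle\le-\frac{\|p-q\|^2}{2\rho}\quad\text{for all }p\in D. \tag{3.4}$$

PROPOSITION 3.2: *Let $G\subset\mathbb R^n$ be nonempty, open and bounded, and suppose that $-G$ is rounded in the direction $e_n$. Then the one-point components of $\mathbb R^n\setminus(A+G)$ form a set of positive $\mathcal H^{n-3,\psi}$-measure.*

*Proof:* Put $D=-G$ and

$$Y=\mathbb R^n\setminus(A+G)=\{y:y+D\subset U\}.$$

Write $p=(\bar p,p_n)\in\mathbb R^{n-1}\times\mathbb R$. After translating $D$, we may suppose that $\operatorname{Inf}_Dp_n=0$ and that the point in (3.4) is $q=(0,H)$, with $H>0$. Let $i$ be the integer part of $H$, and choose $j$ with $j^2\ge2\rho$. Since $D$ is open, (3.4) gives

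$$0<p_n<H-\|\bar p/j\|^2\quad\text{for all }p\in D. \tag{3.5}$$

After translating $A$, we may also suppose that $U_{ij}$ is in its original position.

Take any $x\in\tau^{-1}(H-i)$, and put $y=(jx,0)$. By (3.1),

$$H-\|\bar p/j\|^2\le i+u(x+\bar p/j).$$

Together with (3.5), this shows that $y+D\subset U_{ij}$. Thus $y\in Y$.

Now let $y'=(z,\lambda)\in Y$ satisfy $\|y'-y\|<1$. The set $y'+D$ cannot reach another chamber, so it lies in $U_{ij}$. Letting $p\in D$ approach first the hyperplane $\{p_n=0\}$ and then the point $q$, we obtain $\lambda\ge0$ and $\lambda+H\le i+u(z/j)$. Since $H=i+u(x)$, this reads

$$0\le\lambda\le u(z/j)-u(x). \tag{3.6}$$

Given a small $\eta>0$, choose a small cube $W$ as in Proposition 3.1 (c), with $u-u(x)<\eta$ on $W$. By (3.6), the boundary of the box $jW\times[-\eta,\eta]$ does not meet $Y$. These boxes are arbitrarily small neighbourhoods of $y$. Hence $\{y\}$ is a component of $Y$.

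The points $y$ so obtained form a similar copy of $\tau^{-1}(H-i)$. It remains to apply Proposition 3.1 (a). ■

### 3.3. From sets to kernels

The sublevel sets of a kernel may change shape with the level. Nevertheless, almost every direction is a direction of roundedness for almost all of them.

THEOREM 3.1: *Let $n\ge4$, let $\psi$ be a weight with $J(\psi)<\infty$, and let $A$ be the set (3.3). For every kernel $g$ and almost every rotation $R$, both $f=\Psi_{RA}$ and $f=d_{RA}$ satisfy*

$$\mathcal H^{n-3,\psi}\big(S_0(f\Delta g,t)\big)>0\quad\text{for almost all }t>0. \tag{3.7}$$

*If $g$ is a norm, then for almost every $R$ the inequality holds with $f=\Psi_{RA}$ for every $t>0$.*

*Proof:* For $t>0$ put $G_t=\{g<t\}$, and let $\sigma_t$ be the support function of $-G_t$. Call a pair $(t,e)$, with $\|e\|=1$, *good* if there is a positive integer $\rho$ such that

$$\sigma_t(e+v)+\sigma_t(e-v)-2\sigma_t(e)\le\frac\rho2\|v\|^2\quad\text{for all }v\in\mathbb R^n. \tag{3.8}$$

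The good pairs form a Borel set. Indeed, $\sigma_t(e)$ is monotone in $t$ and continuous in $e$, and it suffices to test rational $v$.

By Alexandrov's theorem [6, Section 6.4], a finite convex function has a second-order expansion at almost every point. By homogeneity, $\sigma_t$ has one at almost every unit vector $e$. At such a vector, (3.8) holds for small $v$. After increasing $\rho$ it holds for all $v$, because $\sigma_t$ is Lipschitzian. Fubini's theorem now shows that, for almost every $e$, the pair $(t,e)$ is good for almost all $t>0$.

If $(t,e)$ is good, then $-G_t$ is rounded in the direction $e$. To see this, let $q$ maximize $\langle\cdot,e\rangle$ on $\operatorname{cl}(-G_t)$. For $p\in-G_t$, inequality (3.8) implies

$$\langle p-q,e+v\rangle\le\frac\rho2\|v\|^2.$$

The choice $v=(p-q)/\rho$ gives (3.4).

The image of the Haar measure under $R\mapsto Re_n$ is the uniform measure on the sphere. So, for almost every $R$, the set $-R^{-1}G_t$ is rounded in the direction $e_n$ for almost all $t>0$. Fix such an $R$, and put

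$$h(x)=[\Psi_{RA}\Delta g](x)=\min_{a\in RA}g(x-a).$$

This function is continuous, since locally in $x$ the minimum can be restricted to a compact set. By (1.1),

$$\{h\ge t\}=R\big(\mathbb R^n\setminus(A+R^{-1}G_t)\big).$$

A one-point component of $\{h\ge t\}$ lies on the boundary of this set. It therefore belongs to $\{h=t\}$ and is a component of it. Proposition 3.2 now gives (3.7) for $f=\Psi_{RA}$. If $g$ is a norm, then $G_t=tG_1$, so no level has to be discarded.

Finally, (1.1) gives $d_{RA}\Delta g=\Psi_{RA}\Delta g^{[1]}$. The function $g^{[1]}$ is Lipschitzian by [12, Proposition 3.2], has minimum $0$, and has bounded sublevel sets. It is thus a kernel, and the case already proved applies to it. ■

*Remark 3.1:* For $f=\Psi_{RA}$, the level sum with $g$ coincides with the infimal convolution with $g$. So the lower bound (3.7) cannot be avoided by passing to infimal convolution with a kernel.

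## 4. OPTIMALITY OF THE LIPSCHITZIAN APPROXIMATION

The two theorems together answer the question of the introduction.

COROLLARY 4.1: *Let $n\ge4$ and let $\psi$ be a weight. The following statements are equivalent:*

(a) *there is a kernel $g$ such that, for every nonnegative Lipschitzian $f$, the set $S_0(f\Delta g,t)$ is $\mathcal H^{n-3,\psi}$-null for almost all $t$;*

(b) *for every $r>0$ and every proper $f$, the set $S(f^{[r]},t)$ is $\mathcal H^{n-3,\psi}$-null for almost all $t$;*

(c) *$J(\psi)=\infty$.*

*For the gauge $s^{n-3}\log^\beta(1/s)$, $\beta>0$, these statements hold if and only if $\beta\le2$.*

*Proof:* Theorem 2.1 gives (c) $\Rightarrow$ (b). The inclusion $S_0\subset S$ gives (b) $\Rightarrow$ (a). Theorem 3.1, with $f=d_{RA}$, gives (a) $\Rightarrow$ (c). The substitution $y=\log(1/s)$ shows that $J(\psi_\beta)$ diverges exactly when $\int_1^\infty y^{-\beta/2}dy$ does. ■

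In particular, the obstruction found by Ferry in Euclidean space is present for every norm.

COROLLARY 4.2: *In every normed space of finite dimension $n\ge4$ there is a closed set with the following property. For every $t>0$, the one-point components of its distance sphere of radius $t$ form a set of Hausdorff dimension at least $n-3$.*

*Proof:* Apply the last statement of Theorem 3.1 with $\psi=\psi_3$. A set of positive $\mathcal H^{k,\psi_3}$-measure has dimension at least $k$. ■

We close with a comparison between $f^{[r]}$ and the Moreau–Yosida approximation

$$f_r(x)=\operatorname*{Inf}_{v\in\mathbb R^n}\Big\{f(v)+\frac r2\|x-v\|^2\Big\},$$

which is discussed alongside it in [12, Section 3]. By Theorem 2.1, the singular part of almost every level of $f^{[r]}$ has dimension at most $n-3$ if $n\ge4$, and is empty if $n=3$. The Moreau–Yosida approximation can be worse by a full dimension.

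COROLLARY 4.3: *Let $n\ge3$ and $r>0$. There is a nonnegative proper lower-semicontinuous function $f$ on $\mathbb R^n$ such that $S_0(f_r,t)$ has Hausdorff dimension at least $n-2$ for every $t\in[0,r/2]$.*

*Proof:* Use Proposition 3.1 with $m=n$ and $\psi=\psi_3$. Let $f=\frac r2(1-\tau)$ on $K$ and $f=+\infty$ elsewhere. Then $f_r=\frac r2(1-u)$. By (b) and (c), the set $S_0(f_r,t)$ contains $\tau^{-1}(1-2t/r)$. The conclusion follows from (a). ■
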